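\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqr}[1]{Eq.~\eqref{#1}}

\title{The Capacity of Non-Preemptive Queues with Advance Reservations: A Square-Root Law for Light Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $M/G/c$ queue with unit mean service time, in which each customer reserves an uninterrupted interval of service from a pool of $c$ servers. Customers book in random order, during a reservation period that precedes the service period. The first-fit rule gives each of them the earliest available interval that starts at or after the desired time. We ask how much capacity is lost because reservations fragment the calendar. If the service time has a finite exponential moment, we prove that the loss is of order $\sqrt c$ for large $c$. Specifically, first-fit is stable at every arrival rate $\lambda\le c-K_1\sqrt c$, with mean waiting time $O(1/(c-\lambda))$. For large $c$ it is unstable above $c-K_2\sqrt c$, and so is every rule that grants the desired interval whenever it is available. If the service time has no exponential moment, then all such rules are unstable at every positive rate and for every $c$: a positive fraction of the customers is postponed without bound. For one server, the capacity of first-fit is at most the exponential decay rate of the service time tail, and it equals that rate under an explicit integral condition. For example, it is exactly $\kappa$ for gamma service times with shape $\kappa\le 2/5$.
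\end{abstract}

\section{Introduction}\label{sec:intro}

A customer who reserves an operating room, a vehicle or a computing node expects to keep it until the job is done. A provider that makes this promise gives up some efficiency. Reservations are not made in the order in which they are served, so they leave gaps in the calendar, and a gap is useless to a customer who needs a longer interval. Before setting a fee for advance reservations (AR), the provider must know how much reserved demand the system can carry.

\citet{simhon2018} study equilibria and fees in an $M/D/1$ queue with AR. They let an earlier reservation interrupt the service of a later one. No gap is then wasted, and the system becomes a classical preemptive-resume priority queue. In this paper, we keep their timing (a reservation period followed by a service period) and remove the preemption. We allow any service time distribution with mean one, and any number $c$ of pooled servers. Under the \emph{first-fit} rule, each customer receives the earliest available interval of the required length. We call a rule \emph{accommodating} if it grants the desired interval whenever that interval is available. A rule is \emph{stable} if waiting times remain stochastically bounded as the service period grows. The \emph{capacity} $\lambda^*(c)$ is the supremum of the arrival rates at which first-fit is stable.

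Our main result is a dichotomy. If the service time has a finite exponential moment, then $\lambda^*(c)>0$ for every $c$, and for all large $c$,
\begin{align}\label{eq:main}
c-K_1\sqrt c\;\le\;\lambda^*(c)\;\le\;c-K_2\sqrt c ,
\end{align}
where $K_1,K_2>0$ depend only on the service time distribution. If the service time has no exponential moment, then $\lambda^*(c)=0$ for every $c$. Both negative statements hold for all accommodating rules, including rules that know the future requests.

In the light-tailed case we also show that the mean waiting time under first-fit is $O(1/(c-\lambda))$ whenever $\lambda\le c-K_1\sqrt c$. Thus, a large enough multiple of $\sqrt c$ spare servers gives a mean wait of $O(1/\sqrt c)$, as in an $M/M/c$ queue without reservations. The difference is that with reservations, order $\sqrt c$ spare servers are needed for stability itself.

The lower bound in \eqr{eq:main} takes most of the work. Postponed customers pile up and cause further postponements. Customers with long jobs may travel far, and the rare gaps that they need can be spoiled by short jobs. Moreover, the system is not monotone: an extra customer may push a second one away and thereby make room for a third. We first give each postponed customer a mass that is a high power of the spare capacity at the time of booking. With these masses, the chain reaction of postponements is subcritical, uniformly in $c$. We then show, by induction over length scales, that long gaps survive in every subcritical system of this kind.

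Finally, we consider a single server. There, the capacity is at most the exponential decay rate of the service time tail, and we give an integral condition under which the two are equal. For gamma service times with coefficient of variation $2$, first-fit is stable below utilization $1/4$ and unstable above it. We also observe that a rule that withholds available intervals can be stable at every $\lambda<c$. The losses above are therefore the price of being accommodating.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:overflow} analyzes the postponed customers, and Section~\ref{sec:stability} proves that first-fit is stable. Section~\ref{sec:loss} proves the upper bounds and the single-server result. Section~\ref{sec:conclusion} lists questions that remain open.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{simhon2018}, from which we take the two-period model and the ordering of customers by request time. Their queue is work-conserving, so it has no loss of capacity.

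Most stochastic models of AR reject a customer whose desired interval is unavailable. Examples are \citet{virtamo1992}, \citet{greenberg1999} and \citet{coffman1999}. For one server and unit service times, this is the parking problem of \citet{renyi1958}, whose evolution in time is analyzed by \citet{coffman1998}. \citet{levi2015} bound blocking probabilities in many-server loss systems with bounded discrete service times, and \citet{maillardet2016} approximate the booking diary. Both works compare the diary with an infinite-server queue, and so do we. In a loss system that comparison is an upper bound on the occupancy. In our model it is not, since blocked customers return to the calendar.

Models in which a blocked item moves forward go back to \citet{konheim1966}. In the continuous version of \citet{bertoin2006}, an item may be split among several gaps, which corresponds to preemption. \citet{rodgers1997} study adsorption of equal items that slide to a gap. \citet{ehrenborg2026} consider unsplittable items of different real lengths, where an item fails if it does not fit at the first vacant point. We know of no earlier stability result for first-fit reservations with general service times and many servers.

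The role of exponential moments is familiar from jobs that restart after an interruption \citep{gaver1962,jelenkovic2007,asmussen2008}. In particular, \citet{asmussen2017} show that the stability of preemptive-repeat LIFO queues depends on the whole service time distribution. The underlying fact is that the wait for an undisturbed interval grows exponentially with its length. We use this idea in Sections~\ref{sec:heavy} and~\ref{sec:single}. Square-root spare capacity in queues without reservations is the subject of \citet{halfin1981}. The recursive definition of good windows in Section~\ref{sec:stability} follows the general pattern of renormalization arguments in percolation \citep[see][]{grimmett1999}.

\section{Model Description}\label{sec:model}

There are $c$ identical servers. The service time $S>0$ has distribution $G$, with $\E S=1$. Customer $j$ has a desired starting time $s_j$, a request time $t_j$ and a service time $\ell_j$. The triples $(s_j,t_j,\ell_j)$, called \emph{requests}, form a Poisson process on $[0,H)\times[0,\lambda]\times(0,\infty)$ with intensity $ds\,dt\,G(d\ell)$. The horizon $H$ is a positive integer, and service may continue beyond it.

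Thus, desired starting times arrive at rate $\lambda$, and customers book in a uniformly random order. The clock of the reservation period is chosen so that the requests made by time $t$ have arrival rate $t$. Any continuous distribution of request times reduces to this case by a change of clock. Customers without reservations have no effect on the calendar, and we leave them out.

A \emph{booking rule} assigns a start $a_j\ge s_j$ to each customer, so that no point lies in more than $c$ of the \emph{booked intervals} $[a_j,a_j+\ell_j)$. The waiting time of customer $j$ is $a_j-s_j$. The servers are pooled. When the reservation period ends, the booked intervals can be assigned to free servers in order of their starts, and no customer is interrupted or changes server.

Let $N_t(x)$ be the number of booked intervals with $t_j\le t$ that contain $x$. The point $x$ is \emph{full} at time $t$ if $N_t(x)=c$. Customer $j$ is \emph{blocked} if the \emph{desired interval} $[s_j,s_j+\ell_j)$ contains a point that is full just before $t_j$.

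\begin{definition}
A rule is accommodating if $a_j=s_j$ for every customer who is not blocked. The first-fit rule chooses the smallest $a_j\ge s_j$ such that $[a_j,a_j+\ell_j)$ contains no point that is full just before $t_j$.
\end{definition}

An accommodating rule may place blocked customers in any feasible way. It may be randomized, and it may depend on $\lambda$, $H$ and all the requests.

\begin{definition}
A rule is stable at rate $\lambda$ if
\begin{align*}
\lim_{y\to\infty}\limsup_{H\to\infty}\frac1H\,\E\,\#\{j:a_j-s_j>y\}=0 .
\end{align*}
The capacity $\lambda^*(c)$ is the supremum of the rates at which first-fit is stable, or zero if there is no such rate.
\end{definition}

Under first-fit, the calendar at time $t$ is the final calendar of a system with rate $t$. Hence, stability at one rate implies stability at all lower rates. Let $\omega_t(s,\ell)$ be the waiting time that an additional request $(s,t,\ell)$ would receive. The Mecke formula \citep[Theorem 4.1]{last2017} states that the expected sum of a nonnegative functional over the points of a Poisson process is the integral, against the intensity, of its expected value at an added point. In particular, for $\varphi\ge0$,
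\begin{align}\label{eq:mecke}
\E\sum_j\varphi(a_j-s_j)=\int_0^\lambda\!\!\int_0^\infty\!\!\int_0^H \E\,\varphi(\omega_t(s,\ell))\,ds\,G(d\ell)\,dt .
\end{align}

We also use the inequality of \citet{rosenthal1970}. For $q\ge2$ and independent centered variables $Y_i$,
\begin{align}\label{eq:ros}
\E\Big|\sum_i Y_i\Big|^q\le C_q\Big[\Big(\sum_i\E Y_i^2\Big)^{q/2}+\sum_i\E|Y_i|^q\Big].
\end{align}
It holds as well for the centered sum of a function $\varphi$ over a Poisson process of intensity $\nu$, with the two sums on the right replaced by $\int\varphi^2d\nu$ and $\int|\varphi|^qd\nu$.

\section{Overflow Analysis}\label{sec:overflow}

In this section and the next, we fix $\theta>0$ with $\E e^{\theta S}<\infty$. The letter $C$ denotes a finite constant that depends only on $G$ and may change from line to line.

We call $[i,i+1)$ \emph{cell} $i$, for $i\in\mathbb Z$. An interval of length $\ell$ meets at most $n(\ell)=\lceil\ell\rceil+1$ cells. Define, in this order,
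\begin{align*}
A=\E\big[(1+S)\,n(S)\,e^{\theta n(S)/2}\big],\quad p=\lceil 36A\rceil,\quad q=8p,\quad \gamma=\frac{\theta}{8q},\quad \alpha=\frac\gamma2 ,
\end{align*}
and let $f(n)=ne^{\alpha n}$. Note that $p\ge4$.

The next definition lists the only properties of blocked customers that we will need.

\begin{definition}\label{def:particles}
Let $\zeta_i\ge0$, $i\in\mathbb Z$, be numbers called seeds. Consider a countable family of particles. Particle $j$ has a mass $m_j>0$, an integer length $n_j\ge1$, a birth cell $b_j\ge0$ and a landing cell $\bar a_j\ge b_j$. It covers the cells $B_j=\{\bar a_j,\dots,\bar a_j+n_j-1\}$, and its weight is $m_jf(n_j)$. Let
\begin{align*}
D_i=\sum_{j:\,i\in B_j}m_j,\qquad g_i=\sum_{j:\,b_j=i}m_jf(n_j).
\end{align*}
Cell $i$ is light if $D_i<1$. The family is an overflow system if its total weight is finite and
\begin{align}\label{eq:sub}
g_i\le D_i/9+\zeta_i\qquad\text{for all } i .
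\end{align}
It is greedy if, in addition, $\bar a_j\le i$ whenever $i>b_j$ and the cells $i,\dots,i+n_j-1$ are all light.
\end{definition}

The seeds will record unusually large fluctuations of the demand. For $d\ge0$, let $\Pi_{k,d}$ be the set of requests whose desired interval starts in cell $k$ and meets cell $k+d$. Let $F_{k,d}$ be the supremum of $|Z-\E Z|$ over the following two families of random variables $Z$:
\begin{align}
&\#\{j\in\Pi_{k,d}:\ t_j\le t,\ s_j\le x<s_j+\ell_j\}, && 0\le t\le\lambda,\ \ x\in\text{cell }k+d, \label{eq:fam1}\\
&\textstyle\sum_{j\in\Pi_{k,d}:\ t<t_j\le t'}f(n(\ell_j)), && 0\le t\le t'\le\lambda. \label{eq:fam2}
\end{align}

\begin{lemma}\label{lem:fluct}
If $\lambda\le c$, then $\|F_{k,d}\|_q\le C\sqrt c\,e^{-4\gamma d}$.
\end{lemma}

\begin{proof}
A request in $\Pi_{k,d}$ has $\ell_j>d-1$. Since $\alpha q=\theta/16$, we have $f(n(S))^q\le Ce^{\theta S/2}$, and hence
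\begin{align*}
\lambda\,\E\big[f(n(S))^q;\,S>d-1\big]\le Cc\,e^{-\theta d/2}.
\end{align*}
The same bound holds with exponent $2$ in place of $q$, because $f\ge1$. By the Poisson form of \eqr{eq:ros}, any centered sum over $\Pi_{k,d}$ of a function bounded by $f(n(\ell))$ has $L^q$ norm at most $C\sqrt c\,e^{-\theta d/(2q)}=C\sqrt c\,e^{-4\gamma d}$.

It remains to take the suprema. After centering, \eqr{eq:fam2} is an increment of a martingale in the request time, so Doob's $L^q$ inequality applies. The count in \eqr{eq:fam1} is the number of $j\in\Pi_{k,d}$ with $t_j\le t$ and $s_j\le x$, minus the number with $t_j\le t$ and $s_j+\ell_j\le x$. Each of these two counts, when centered, is a martingale in $x$ for fixed $t$. The supremum over $x$ of its absolute value is a submartingale in $t$. We apply Doob's inequality first in $t$ and then in $x$.
\end{proof}

\begin{lemma}\label{lem:reduction}
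Let $h=c-\lambda>0$. There are independent seeds $\zeta_i\in\{0\}\cup[1,\infty)$, which vanish unless $0\le i<H$ and satisfy
\begin{align}\label{eq:seeds}
\|\zeta_i\|_8\le C(\sqrt c/h)^{p},
\end{align}
with the following property. For every accommodating rule, there is an overflow system with these seeds in which:
\begin{enumerate}[(i)]
\item every blocked customer is a particle of mass at least $2/h$;
\item no light cell contains a point that is full at time $\lambda$.
\end{enumerate}
If the rule is first-fit, then the system is greedy.
\end{lemma}

\begin{proof}
\emph{Seeds.} Put
\begin{align*}
\xi_k=\frac{36}{(1-e^{-\gamma})h}\sum_{d\ge0}e^{2\gamma d}F_{k,d},\qquad X_i=\max_{d\ge0}\,e^{-\gamma d}\xi_{i-d}.
\end{align*}
The variable $\xi_k$ depends only on the requests that start in cell $k$. Hence, the $\xi_k$ are independent and vanish unless $0\le k<H$. Lemma~\ref{lem:fluct} gives $\|\xi_k\|_q\le C\sqrt c/h$. By the definition of $\xi_k$,
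\begin{align}\label{eq:X}
\sum_{d\ge0}F_{i-d,d}\le\frac{(1-e^{-\gamma})h}{36}\sum_{d\ge0}e^{-2\gamma d}\xi_{i-d}\le\frac{hX_i}{36}.
\end{align}
For each $k$ with $\xi_k>1$ and each $d\ge0$, create an \emph{auxiliary} particle of mass $e^{-\gamma d}\xi_k^p$ and length $d+1$, which is born and lands in cell $k$. Let $\zeta_k$ be the total weight of these particles:
\begin{align*}
\zeta_k=\xi_k^p\,\mathbf 1\{\xi_k>1\}\sum_{d\ge0}e^{-\gamma d}f(d+1).
\end{align*}
The series converges because $\alpha<\gamma$, and it is at least $1$. Since $q=8p$, \eqr{eq:seeds} follows.

\emph{Blocked customers.} For $t\le\lambda$, define the decreasing function
\begin{align*}
m(t)=\frac2h\Big(\frac{c-t}{h}\Big)^{p-1}\ \ge\ \frac2h .
\end{align*}
For a blocked customer $j$, choose a point $z_j$ of the desired interval that is full just before $t_j$. The booked interval avoids $z_j$, so $a_j>z_j$. We make $j$ a particle with
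\begin{align*}
m_j=m(t_j),\qquad n_j=n(\ell_j),\qquad b_j=\lfloor z_j\rfloor,\qquad \bar a_j=\lfloor a_j\rfloor .
\end{align*}
This particle covers every cell that the booked interval meets. Property (i) holds, and the total weight is almost surely finite.

\emph{Mass needed to fill a cell.} Suppose that cell $i$ first contains a full point $x$ at time $\tau\le\lambda$, and put $u=(c-\tau)/h\ge1$. We claim that
\begin{align}\label{eq:Dlow}
D_i\ge\max(u,X_i)^p .
\end{align}
If $X_i>u$, choose $d$ with $X_i=e^{-\gamma d}\xi_{i-d}$. Then $\xi_{i-d}>1$, so an auxiliary particle of mass $e^{-\gamma d}\xi_{i-d}^p\ge X_i^p$ covers cell $i$.

Suppose that $X_i\le u$. For fixed $t$ and $x$, the expected number of desired intervals with $t_j\le t$ that contain $x$ is at most $t\,\E S=t$. The deviation from this mean is bounded by \eqr{eq:X}, uniformly in $t$ and in $x$ in cell $i$. Hence, at most $\tau+hX_i/36$ of the $c$ customers who occupy $x$ at time $\tau$ received their desired interval. The others number at least $hu-hX_i/36\ge hu/2$. They are blocked, since the rule is accommodating, and each has mass at least $m(\tau)=2u^{p-1}/h$. Thus $D_i\ge u^p$. This proves \eqr{eq:Dlow}, and with it property (ii).

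\emph{Weight born in a cell.} A blocked customer born in cell $i$ has $t_j>\tau$ and a desired interval that meets cell $i$. Consider all requests whose desired interval meets this cell. By \eqr{eq:X} and the definition of $A$, the sum of $f(n(\ell_j))$ over those with $\tau<t_j\le t'$ is at most $A(t'-\tau)+hX_i/36$. Apply this bound to each interval $\{t\in(\tau,\lambda]:m(t)\ge v\}$ and integrate over $0<v<m(\tau)$. The total weight of the blocked customers born in cell $i$ is then at most
\begin{align*}
A\int_\tau^\lambda m(t)\,dt+m(\tau)\frac{hX_i}{36}\ \le\ \frac{2A}{p}\,u^p+\frac{u^{p-1}X_i}{18}\ \le\ \frac{\max(u,X_i)^p}{9}\ \le\ \frac{D_i}{9}.
\end{align*}
No blocked customer is born in a cell that never contains a full point. The auxiliary particles add $\zeta_i$ to $g_i$, so \eqr{eq:sub} holds in every cell.

\emph{First-fit.} Let $j$ be blocked, let $i>b_j$, and let the cells $i,\dots,i+n_j-1$ be light. Then $i>z_j\ge s_j$, and by (ii) the interval $[i,i+\ell_j)$ never contains a full point. First-fit therefore gives $a_j\le i$. Auxiliary particles land in their birth cell, so the system is greedy.
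\end{proof}

\begin{corollary}\label{cor:counts}
Let $h=c-\lambda>0$. Under any accommodating rule, the expected number of cells that contain a full point is at most $CH(\sqrt c/h)^p$, and the expected number of blocked customers is at most $CHh(\sqrt c/h)^p$.
\end{corollary}

\begin{proof}
Let $\Phi=\sum_ig_i$ be the total weight. Since $f(n)\ge n$, we have $\sum_iD_i\le\Phi$. Summing \eqr{eq:sub} gives $\Phi\le\frac98\sum_i\zeta_i$. By Lemma~\ref{lem:reduction}, the two counts are at most $\Phi$ and $h\Phi/2$. Now use \eqr{eq:seeds}.
\end{proof}

\section{Stability of First-Fit}\label{sec:stability}

Corollary~\ref{cor:counts} shows that few cells contain a full point when $h/\sqrt c$ is large. This does not yet give stability, because a long job needs many consecutive cells without such a point. In this section, we show that a greedy overflow system with rare seeds has long runs of light cells.

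\subsection{Good Windows}

All scales $L$ below are powers of two. Let $L_0$ be a large scale that depends only on $\alpha$. A \emph{window} of length $L\ge L_0$ is a set $W=[x,x+L)$ of $L$ consecutive cells. For a set $J$ of cells, $D(J)$, $g(J)$ and $\zeta(J)$ denote sums over $J$. Define
\begin{align*}
r(L)=\Big\lceil\frac4\alpha\ln L\Big\rceil,\qquad \delta=\frac1{8L_0^2},\qquad \delta_L=2\delta\Big(1+\frac1{\log_2L}\Big)\in[2\delta,4\delta].
\end{align*}
For $L>L_0^2$, let $L_1$, $L_2$ and $L_3$ be the smallest powers of two that are at least $L^{1/2}$, $L^{5/8}$ and $L^{3/4}$. Then $L_1\ge2L_0$. We take $L_0$ so large that $r(L)\le L$ for all $L\ge L_0$, and that for all $L>L_0^2$,
\begin{align}\label{eq:scales}
r(L)\le2L_1,\qquad 9L_1\le L_2<L_3<L,\qquad \delta_L\le(1-3L^{-1/16})\,\delta_{L_1}.
\end{align}
The last requirement can be met because $\delta_{L_1}-\delta_L\ge\delta/\log_2L$ for $L\ge8$. Two more lower bounds on $L_0$ appear in the proof of Lemma~\ref{lem:prob}.

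A window of length $L>L_0^2$ is partitioned into \emph{segments} of length $L_3$, and each segment into \emph{subwindows} of length $L_1$. The last $L_2$ cells of a segment form its \emph{tail}, and the others form its \emph{head}. Each tail is also partitioned into \emph{trials} of length $4L_1$.

\begin{definition}\label{def:good}
A window $W$ of length $L\le L_0^2$ is good if $\zeta(W)\le\delta L/9$. For $L>L_0^2$, we define recursively:
\begin{enumerate}
\item A trial is successful if it begins with consecutive good windows of lengths $L_1,L_1/2,\dots,2L_0$, and the next $r(L)$ cells have zero seeds.
\item A segment is fine if all its subwindows are good and at least one of its trials is successful.
\item The window $W$ is good if $\zeta(W)\le\delta L/9$ and the fraction of its segments that are not fine is at most $L^{-1/16}$.
\end{enumerate}
\end{definition}

By \eqr{eq:scales}, the cells inspected in part 1 fit inside the trial. Each of the three properties depends only on the seeds in the set concerned.

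We measure the load on a window with weights that are truncated according to its scale. Put $w_L(n)=\min(e^{\alpha n},L^2)$. Fix a right boundary $T\in\mathbb Z\cup\{\infty\}$, and define
\begin{align*}
\Lambda_L(J)=\sum_jm_jw_L(n_j)\,|B_j\cap J|,\qquad V_L(x)=\sum_{j:\,b_j<x}m_jw_L(n_j)\,|B_j\cap[x,T)| .
\end{align*}
Thus, $\Lambda_L(J)$ is the load that lands in $J$, and $V_L(x)$ is the load that crosses $x$ from the left. For $J=[x,y)$ with $y\le T$, we have $D(J)\le\Lambda_L(J)\le V_L(x)+g(J)$. Together with \eqr{eq:sub}, this gives
\begin{align}\label{eq:balance}
g(J)\le\frac{\Lambda_L(J)}9+\zeta(J),\qquad D(J)\le\Lambda_L(J)\le\frac98\big(V_L(x)+\zeta(J)\big).
\end{align}

\begin{lemma}\label{lem:det}
Consider a greedy overflow system and a good window $W=[x,x+L)$.
\begin{enumerate}[(a)]
\item If $\Lambda_L(W)\le\delta_LL$, then $W$ contains $r(L)$ consecutive light cells.
\item For any $T\ge x+L$, if $V_L(x)\le\delta L$, then $\Lambda_L(W)\le\delta_LL$ and $V_{L/2}(x+L)\le\delta L/2$.
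\end{enumerate}
\end{lemma}

\begin{proof}
We use the following consequence of greediness.
\begin{quote}
$(*)$ If $[x,y)$ contains $r$ consecutive light cells, then a particle with $b_j<x$ and $n_j\le r$ covers no cell at or beyond $y$.
\end{quote}

First, we show that (a) implies (b) at the same scale. Let $V_L(x)\le\delta L$. Since $\zeta(W)\le\delta L/9$, \eqr{eq:balance} gives $\Lambda_L(W)\le\frac54\delta L\le\delta_LL$ and $g(W)\le\delta L/4$. By (a) and $(*)$, a particle born before $x$ contributes to $V_{L/2}(x+L)$ only if $n_j>r(L)$. For such a particle, $e^{\alpha n_j}\ge L^4$, and so $w_{L/2}(n_j)=w_L(n_j)/4$. Therefore,
\begin{align*}
V_{L/2}(x+L)\le V_L(x)/4+g(W)\le\delta L/2 .
\end{align*}

Next, we prove (a) by induction on $L$. If $L\le L_0^2$, then $D(W)\le4\delta L_0^2=1/2$, and all cells of $W$ are light. Let $L>L_0^2$, and assume (a), hence also (b), at all smaller scales. Take $T=x+L$.

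\emph{Step 1: finding a lightly loaded subwindow.} Since $L_2/L_3\le2L^{-1/8}$, the heads of the fine segments contain at least $(1-3L^{-1/16})L$ cells. Also, $\Lambda_{L_1}(W)\le\Lambda_L(W)\le\delta_LL$. By averaging and \eqr{eq:scales}, some subwindow $W'=[y,y+L_1)$ in the head of a fine segment satisfies
\begin{align}\label{eq:small}
\Lambda_{L_1}(W')\le\delta_{L_1}L_1 .
\end{align}

\emph{Step 2: moving along the segment.} Let $W'=[y,y+L_1)$ be any subwindow of this segment that satisfies \eqr{eq:small}. It is good, so \eqr{eq:balance} gives $g(W')\le\frac49\delta L_1+\frac19\delta L_1$. By (a) at scale $L_1$ and $(*)$, a particle born before $y$ contributes to $V_{L_1}(y+L_1)$ only if $n_j>r(L_1)$. For such a particle, $e^{\alpha n_j}\ge L_1^4\ge L^2$, and so $w_{L_1}(n_j)=(L_1/L)^2w_L(n_j)$. Since $[y+L_1,T)\subset W$, these particles contribute at most
\begin{align*}
(L_1/L)^2\Lambda_L(W)\le4\delta L_1^2/L\le\tfrac49\delta L_1 .
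\end{align*}
Hence $V_{L_1}(y+L_1)\le\delta L_1$. By (b), the next subwindow of the segment, if there is one, also satisfies \eqr{eq:small}. Repeating the argument, we get $V_{L_1}\le\delta L_1$ at the start of every later subwindow of the segment. In particular, this holds at the start of a successful trial.

\emph{Step 3: descending the scales.} Apply (b) to the good windows of lengths $L_1,L_1/2,\dots,2L_0$ at the beginning of that trial. At the right end $z$ of the last of them, $V_{L_0}(z)\le\delta L_0$. The seeds vanish on $J=[z,z+r(L))$, so \eqr{eq:balance} gives $D(J)\le\frac98\delta L_0<1$. All $r(L)$ cells of $J$ are light.
\end{proof}

Lemma~\ref{lem:det} is deterministic. For this reason, the next lemma needs no assumption on how the particles depend on the seeds.

\begin{lemma}\label{lem:prob}
There is $\varepsilon>0$, depending only on $\alpha$, with the following property. Let the seeds be independent, with $\zeta_i\in\{0\}\cup[1,\infty)$ and $\E\zeta_i^8\le\varepsilon$. Then, in any greedy overflow system with these seeds, a given window of length $L\ge L_0$ contains $r(L)$ consecutive light cells with probability at least $1-2L^{-4}$.
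\end{lemma}

\begin{proof}
We first show by induction that a window $W$ of length $L$ fails to be good with probability at most $L^{-4}$. The constant $L_0$ is fixed before $\varepsilon$. Note that $\Prob(\zeta_i\ne0)$, $\E\zeta_i$ and $\E\zeta_i^2$ are all at most $\varepsilon$.

If $L\le L_0^2$, the failure probability is at most $\varepsilon L_0^2$, which is at most $L^{-4}$ when $\varepsilon\le L_0^{-10}$.

Let $L>L_0^2$. If $\varepsilon\le\delta/18$, then \eqr{eq:ros} with exponent $8$ gives
\begin{align*}
\Prob\big(\zeta(W)>\delta L/9\big)\le\frac{C\varepsilon L^4}{(\delta L)^8}\le\frac{L^{-4}}2
\end{align*}
for small enough $\varepsilon$. By the induction hypothesis, the windows at the beginning of a trial are all good with probability at least $1/2$. Since $r(L)=O(\ln L)$, we have $(1-\varepsilon)^{r(L)}\ge L^{-1/16}$ for all $L$ when $\varepsilon$ is small. A trial thus succeeds with probability at least $L^{-1/16}/2$.

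A segment has at least $L^{1/8}/8$ independent trials and at most $2L^{1/4}$ subwindows. It fails to be fine with probability at most
\begin{align*}
2L^{1/4}L^{-2}+\exp(-L^{1/16}/16)\le L^{-1/16}/2,
\end{align*}
provided that $L_0$ is large. There are at least $L^{1/4}/2$ independent segments. By Hoeffding's inequality, the fraction that are not fine exceeds $L^{-1/16}$ with probability at most $\exp(-L^{1/8}/4)$. This is at most $L^{-4}/2$ if $L_0$ is large, which completes the induction.

Now place consecutive windows of lengths $2L,4L,\dots$ to the left of $W=[x,x+L)$, with the shortest adjacent to $W$. With probability at least $1-2L^{-4}$, all of them and $W$ are good. Take $T=\infty$. A window far enough to the left starts at a negative cell, where $V$ vanishes at every scale. Applying Lemma~\ref{lem:det}(b) to each window in turn gives $V_L(x)\le\delta L$. Parts (b) and (a), applied to $W$, then give the required run of light cells.
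\end{proof}

\subsection{Waiting Times}

We now combine Lemmas~\ref{lem:reduction} and~\ref{lem:prob}.

\begin{theorem}\label{thm:stable}
Suppose that $\E e^{\theta S}<\infty$ for some $\theta>0$. There are positive constants $K_1$, $C$ and $\lambda_0$, depending only on $G$, such that the following holds for every $c\ge1$.
\begin{itemize}
\item If $0<\lambda\le c-K_1\sqrt c$, then first-fit is stable, and for every $H$ its mean waiting time satisfies
\begin{align}\label{eq:wait}
\frac1{\lambda H}\,\E\sum_j(a_j-s_j)\le\frac{C}{c-\lambda}.
\end{align}
\item If $0<\lambda\le\lambda_0$, then first-fit is stable.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $K_1\ge1$ so that \eqr{eq:seeds} implies $\E\zeta_i^8\le\varepsilon$ whenever $h\ge K_1\sqrt c$. Let $t\le\lambda\le c-K_1\sqrt c$, and apply Lemma~\ref{lem:reduction} to the system of rate $t$.

Fix $s$ and $\ell$, and let $L\ge\max(L_0,e^{\alpha n(\ell)/4})$ be a scale. Then $r(L)\ge n(\ell)$. If the window of length $L$ that starts at $\lceil s\rceil$ contains $r(L)$ consecutive light cells, then $\omega_t(s,\ell)\le L$. By Lemma~\ref{lem:prob}, $\Prob(\omega_t(s,\ell)>L)\le2L^{-4}$. Summing over the scales gives
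\begin{align}\label{eq:second}
\E\,\omega_t(s,\ell)^2\le Ce^{\alpha\ell/2}.
\end{align}
Next, $\omega_t(s,\ell)>0$ only if $[s,s+\ell)$ meets a cell that contains a full point at time $t$. Each such cell accounts for a set of values of $s$ of measure at most $1+\ell$. By Corollary~\ref{cor:counts} and $p\ge4$,
\begin{align*}
\int_0^H\Prob(\omega_t(s,\ell)>0)\,ds\le C(1+\ell)H\frac{c^2}{(c-t)^4}.
\end{align*}
The Cauchy--Schwarz inequality now yields
\begin{align*}
\int_0^H\E\,\omega_t(s,\ell)\,ds\le CH\sqrt{1+\ell}\;e^{\alpha\ell/4}\,\frac{c}{(c-t)^2}.
\end{align*}
We substitute this into \eqr{eq:mecke} and use $\int_0^\lambda c(c-t)^{-2}dt=\lambda/(c-\lambda)$. This proves \eqr{eq:wait}, and stability follows from Markov's inequality.

For the second part, let $t\le\lambda_0$. Make every customer with $t_j\le t$ a particle of mass $1$ and length $n(\ell_j)$, born in cell $\lfloor s_j\rfloor$ and landing in cell $\lfloor a_j\rfloor$. Put $\zeta_i=g_i$. A light cell meets no booked interval, so this is a greedy overflow system. The seeds are independent compound Poisson variables in $\{0\}\cup[1,\infty)$, and their $k$-th cumulants are at most $\lambda_0\,\E f(n(S))^k$. Hence $\E\zeta_i^8\le\varepsilon$ if $\lambda_0$ is small. Then \eqr{eq:second} holds as before, and \eqr{eq:mecke} bounds the mean waiting time uniformly in $H$.
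\end{proof}

\section{Capacity Loss}\label{sec:loss}

\subsection{The Square-Root Law}

The number of desired intervals that cover a point fluctuates like a Brownian path of size $\sqrt\lambda$. A nearly full calendar is nearly flat. Moving one customer changes the occupancy by a function with only four jumps, so many customers must be moved to flatten it. The next lemma makes this precise for an arbitrary rule.

\begin{lemma}\label{lem:tradeoff}
Suppose that a booking rule is stable at rate $\lambda$, and let
\begin{align*}
\beta=\limsup_{H\to\infty}\frac1H\,\E\,\#\{j:a_j\ne s_j\}.
\end{align*}
Then $\lambda\le c$. Moreover, if $v>0$ and $\mu=\lambda\,\E\min(S,v)\ge1$, then
\begin{align}\label{eq:tradeoff}
2(c-\lambda)+4v\beta\ge\sqrt\mu/4 .
\end{align}
\end{lemma}

\begin{proof}
Write $N=N_\lambda$. A customer with $\ell_j\le z$, $s_j\le H-y-z$ and waiting time at most $y$ is served within $[0,H]$. Hence,
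\begin{align*}
\E\int_0^HN(x)\,dx\ge\lambda(H-y-z)\,\E[S;S\le z]-z\,\E\,\#\{j:a_j-s_j>y\}.
\end{align*}
Divide by $H$, and let $H$, $y$ and $z$ tend to infinity in this order. By stability,
\begin{align}\label{eq:idle}
\limsup_{H\to\infty}\frac1H\,\E\int_0^H(c-N(x))\,dx\le c-\lambda .
\end{align}
In particular, $\lambda\le c$.

Let $N^0(x)$ be the number of desired intervals that contain $x$. Each moved customer contributes the difference of two interval indicators to $N-N^0$. A shift by $v$ changes an interval indicator by at most $2v$ in $L^1$. Also, $|N(x+v)-N(x)|\le(c-N(x+v))+(c-N(x))$. Therefore,
\begin{align}\label{eq:tv}
\int_0^{H-v}|N^0(x+v)-N^0(x)|\,dx\le2\int_0^H(c-N(x))\,dx+4v\,\#\{j:a_j\ne s_j\}.
\end{align}

For $0\le x<H-v$, we have $N^0(x+v)-N^0(x)=P-P'$. Here $P$ counts the requests with $x<s_j\le x+v<s_j+\ell_j$, and $P'$ counts those with $s_j\le x<s_j+\ell_j\le x+v$. The variable $P$ is Poisson with mean $\mu$ and is independent of $P'$. For every real $a$, we have $\E|P-\mu|\le\E|P-a|+|\mu-a|\le2\,\E|P-a|$. By H\"older's inequality,
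\begin{align*}
\E|P-\mu|\ge\frac{(\E(P-\mu)^2)^{3/2}}{(\E(P-\mu)^4)^{1/2}}=\frac{\mu^{3/2}}{(\mu+3\mu^2)^{1/2}}\ge\frac{\sqrt\mu}2 .
\end{align*}
Thus $\E|P-P'|\ge\sqrt\mu/4$. Taking expectations in \eqr{eq:tv} and using \eqr{eq:idle} gives \eqr{eq:tradeoff}.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Suppose that $\E e^{\theta S}<\infty$ for some $\theta>0$. There are $K_2>0$ and $c_0$, depending only on $G$, such that for $c\ge c_0$ no accommodating rule is stable at any rate $\lambda>c-K_2\sqrt c$. In particular, for $c\ge c_0$,
\begin{align*}
c-K_1\sqrt c\le\lambda^*(c)\le c-K_2\sqrt c .
\end{align*}
\end{theorem}

\begin{proof}
Let $c\ge4$, and suppose that an accommodating rule is stable at a rate $\lambda>c-\sqrt c\ge c/2$. By Lemma~\ref{lem:tradeoff}, $\lambda\le c$. The bookings of the customers with $t_j\le c-\sqrt c$ are those of an accommodating rule at rate $c-\sqrt c$. By Corollary~\ref{cor:counts} with $h=\sqrt c$, at most $CH\sqrt c$ of these customers are moved, in expectation. The expected number of later customers is at most $H\sqrt c$. Hence $\beta\le C_1\sqrt c$, where $C_1$ depends only on $G$.

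Choose $v\in(0,1)$ with $\Prob(S>v)\ge1/2$ and $4vC_1\le\sqrt v/16$. Then $\mu\ge cv/4$, which is at least $1$ for $c\ge c_0=4/v$. By \eqr{eq:tradeoff},
\begin{align*}
2(c-\lambda)\ge\frac{\sqrt{cv}}8-\frac{\sqrt{cv}}{16}.
\end{align*}
We take $K_2=\sqrt v/32$, which is less than $1$. The lower bound on $\lambda^*(c)$ is Theorem~\ref{thm:stable}.
\end{proof}

\subsection{Heavy Tails}\label{sec:heavy}

From now on, $G$ is any distribution with mean one. Its exponential decay rate is
\begin{align*}
\theta^*=\sup\{\theta\ge0:\E e^{\theta S}<\infty\}.
\end{align*}

\begin{theorem}\label{thm:heavy}
If $\theta^*=0$, then no accommodating rule is stable, for any $c$ and any $\lambda>0$. If $c=1$, then no accommodating rule is stable at a rate $\lambda>\theta^*$.
\end{theorem}

\begin{proof}
Suppose that an accommodating rule is stable at rate $\lambda$. Fix $0<t<\lambda$ and $y>0$. Call $x\in[0,H-y]$ \emph{closed} if there are $c$ requests with $t_j\le t$ whose desired intervals lie in $[x,x+y)$ and share a point. Otherwise, call $x$ \emph{open}. The probability $\pi(y)$ that $x$ is open does not depend on $x$ or $H$.

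If $x$ is closed, then $[x,x+y)$ contains a full point at time $t$. Indeed, either all $c$ customers receive their desired intervals, or one of them is blocked.

Consider a customer with $t_j>t$, $\ell_j\ge y+1$ and $a_j\le H-y-1$. The booked interval contains no point that is full at time $t$, so every $x\in[a_j,a_j+1)$ is open. Each $x$ lies in at most $c$ booked intervals. The expected number of such customers is therefore at most $cH\pi(y)$. By stability, this expected number, divided by $H$, tends to $(\lambda-t)\Prob(S\ge y+1)$. Hence,
\begin{align}\label{eq:tail}
(\lambda-t)\,\Prob(S\ge y+1)\le c\,\pi(y).
\end{align}
We have $\pi(y_0)<1$ for some $y_0$, and $\pi(y)\le\pi(y_0)^{\lfloor y/y_0\rfloor}$ by independence over disjoint intervals. Thus, \eqr{eq:tail} implies $\theta^*>0$.

If $c=1$, then $\pi(y)=\exp(-t\,\E(y-S)^+)\le e^{-t(y-1)}$. Now \eqr{eq:tail} gives $\theta^*\ge t$ for every $t<\lambda$.
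\end{proof}

The first statement covers, for instance, lognormal and Pareto service times. The customers that the proof shows to be postponed without bound are those with the longest jobs. Their fraction is positive, but it can be very small.

\subsection{A Single Server}\label{sec:single}

For one server, the bound $\theta^*$ can be attained. Define
\begin{align*}
\Gamma(\lambda)=\int_0^\lambda\frac{\E e^{tS}-1}{t}\,dt .
\end{align*}

\begin{theorem}\label{thm:single}
Let $c=1$. If $\Gamma(\lambda)<1$, then first-fit is stable at rate $\lambda$. If $\Gamma(\theta^*)\le1$, then $\lambda^*(1)=\theta^*$.
\end{theorem}

\begin{proof}
Extend the requests to all $s\ge0$, so that the system with horizon $H$ uses those with $s_j<H$. Call $x\ge0$ \emph{clear at time $t$} if first-fit, applied only to the requests with $s_j\le x$ and $t_j\le t$, completes all of them by $x$.

Requests with $s_j>x$ never occupy points to the left of $x$. By induction over the order of booking, adding finitely many of them does not affect whether all customers with $s_j\le x$ finish by $x$. When these customers do finish by $x$, the added ones are booked as if they were alone. This has two consequences.
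\begin{enumerate}[(i)]
\item In the system with horizon $H$, a point $x<H$ is clear at time $t$ if and only if it lies in none of the intervals $[s_j,a_j+\ell_j)$ with $t_j\le t$.
\item For fixed $t$, the clear set regenerates at each of its points. A clear period lasts until the next desired starting time, and the end of the following busy period is a stopping time. By the strong Markov property, the cycles are independent and identically distributed, and the clear periods are exponential with rate $t$. At this stage, a busy period might be infinite.
\end{enumerate}

Fix $s$, $\ell$ and $t$. Let $z$ be the first point such that $[z-\ell,z)\subset[s,\infty)$ is clear at time $t$, with $z=\infty$ if there is none. Let $Y$ be the measure of the clear points in $[s,z)$. The clear stretches after $s$ are independent copies of an exponential variable $R$ of rate $t$, for as long as they continue. The first one of length at least $\ell$ determines $z$. Hence,
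\begin{align*}
\E Y\le\frac{\E\min(R,\ell)}{\Prob(R\ge\ell)}=\frac{e^{t\ell}-1}t .
\end{align*}
By (i), an additional request $(s,t,\ell)$ reduces the measure of the clear points in $[0,H)$ by at most $Y$. Indeed, if $z\le H$, it finishes by $z$. If $z>H$, all the clear points of $[s,H)$ have measure at most $Y$.

All points are clear at time $0$. By the Mecke formula, the expected measure of the points of $[0,H)$ that are clear at time $\lambda$ is at least $(1-\Gamma(\lambda))H$. If $\Gamma(\lambda)<1$, the renewal--reward theorem then shows that the busy periods at time $\lambda$ have finite mean. The forward recurrence times of a renewal process with finite mean are tight. Thus, for each $\ell$, the distance $z-s$ at time $\lambda$ is tight, uniformly in $s$. This distance bounds $\omega_t(s,\ell)$ for all $t\le\lambda$ whenever $z\le H$. Stability follows from \eqr{eq:mecke} and dominated convergence.

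If $\Gamma(\theta^*)\le1$, then $\Gamma(\lambda)<1$ for all $\lambda<\theta^*$. Theorem~\ref{thm:heavy} gives the matching upper bound.
\end{proof}

\begin{example}
Let $S$ have a gamma distribution with mean one and shape $\kappa<1$. Then $\E e^{tS}=(1-t/\kappa)^{-\kappa}$ and $\theta^*=\kappa$. For $\kappa\le2/5$,
\begin{align*}
\Gamma(\theta^*)=\int_0^1\frac{x^{-\kappa}-1}{1-x}\,dx=\sum_{k\ge1}\frac{\kappa}{k(k-\kappa)}\le\frac23+\frac12\sum_{k\ge2}\frac1{k^2}<1 .
\end{align*}
Hence $\lambda^*(1)=\kappa$, which is the reciprocal of the squared coefficient of variation.
\end{example}

These results constrain the reservation game. In the equilibria of \citet{simhon2018}, a fraction $1-\tau$ of the customers reserves, namely those with the earliest request times. If the total arrival rate is $\lambda$, the reserving customers form the system of Section~\ref{sec:model} with rate $\lambda(1-\tau)$. Without preemption, an accommodating provider with one server can keep their waiting times tight only if $\lambda(1-\tau)\le\theta^*$. With heavy tails, this excludes every threshold $\tau<1$.

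\subsection{Withholding Available Intervals}

The upper bounds of this section rely on the rule being accommodating. The familiar device of fixed appointment slots shows that this assumption cannot be dropped.

\begin{theorem}\label{thm:slots}
For every $G$ with mean one, every $c$ and every $\lambda<c$, there is a stable rule that books each customer without knowledge of later requests.
\end{theorem}

\begin{proof}
Choose $\Delta>0$ with $\lambda(1+\Delta)<c$, and let $S_\Delta=\Delta\lceil S/\Delta\rceil$. Cut the time axis of each server into slots, by an independent stationary renewal process whose gaps are distributed as $S_\Delta$. The class of a slot is its length, and the class of customer $j$ is $\Delta\lceil\ell_j/\Delta\rceil$. Each customer takes the earliest unused slot of the same class that starts at or after $s_j$. A class of probability $\pi$ has slots at rate $c\pi/\E S_\Delta$, which exceeds its request rate $\lambda\pi$.

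Suppose that $\omega_t(s,\ell)>y$. Let $x<s$ be the start of the last slot of this class before $s$ that is unused at time $t$. It exists because slots that start at negative times are never used. All slots of the class that start in $(x,s+y]$ are taken, and their holders have desired times in $(x,s+y]$. So this interval contains at least as many requests of the class as slots. By stationarity and the strong law of large numbers, the probability that such an $x$ exists tends to zero as $y\to\infty$, uniformly in $s$, $t$ and $H$. Stability follows from \eqr{eq:mecke}, which also holds for this rule.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We determined the order of the capacity that non-preemptive reservations cost in the two-period $M/G/c$ model with pooled servers. When the service time has an exponential moment, first-fit loses order $\sqrt c$ servers for large $c$, and no accommodating rule loses a smaller order. Without an exponential moment, every accommodating rule is unstable at every positive rate. A provider that faces such demand must limit the length of a reservation, allow interruptions, or withhold available intervals.

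Several questions remain. Our constants $K_1$ and $K_2$ are far apart, and we do not know whether $(c-\lambda^*(c))/\sqrt c$ converges. For one server, we have only bounds when $\Gamma(\theta^*)>1$, which includes exponential service times. Our proofs do not cover systems that name the server at the time of booking, or systems in which the reservation and service periods overlap. Finally, finding the equilibria and optimal fees of the non-preemptive $M/G/c$ game will require the waiting times of customers who do not reserve.

\end{document}
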